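# Sketching Once for Faster Convergence of the Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies proximally regularized sketched alternating least squares for the canonical polyadic decomposition. Aggour, Gittens and Yener (2020) proved that it reaches gradient norm $O(T^{-1/2})$ in $T$ iterations, assuming bounded iterates and fresh sketches that grow as the iterates converge. We show that the sketches can be drawn once. With one sketch of size $m$ per mode, and a safeguard that removes numerically dependent components, the gradient norm falls to $\tilde O(1/T)+O(m^{-1/2})$. The bound holds for all $T$ on a single event, assumes nothing about the iterates, and does not depend on the dimensions of the tensor. An $\varepsilon$-critical point therefore takes $\tilde O(\varepsilon^{-1})$ iterations and $O(\varepsilon^{-2})$ sampled fibers in total, where the earlier analysis gives about $\varepsilon^{-2}$ and $\varepsilon^{-6}$. The first exponent is sharp for this algorithm, and the second is sharp for every algorithm that reads fibers.

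## 1. Introduction

The canonical polyadic decomposition (CPD) approximates a tensor $\mathcal X\in\mathbb R^{I_1\times I_2\times I_3}$ by a sum of $R$ rank-one terms (Kolda & Bader, 2009). Its factor matrices $x=(A_1,A_2,A_3)$, with $A_n\in\mathbb R^{I_n\times R}$, are fitted by minimizing

$$F(x)=\|\mathcal X-[\![A_1,A_2,A_3]\!]\|_F^2. \tag{1}$$

Alternating least squares (CPD-ALS) minimizes $F$ over one factor at a time. Each of these problems involves the whole tensor. Sketched CPD-ALS solves a compressed problem instead, for example by keeping a random sample of fibers.

To our knowledge, the best global rate for sketched CPD-ALS is still Theorem 2 of Aggour et al. (2020). It gives $\min_{t\le T}\|\nabla F(x_t)\|=O(T^{-1/2})$ with probability $(1-\delta)^T$, assuming that the iterates are bounded and that every sketch achieves sufficient decrease. The sample size that secures the second assumption is inversely proportional to $\delta$ and to the fraction of the squared residual that the current solve can remove. That fraction can be of order $\varepsilon^2$ when the gradient has norm $\varepsilon$. With $T\asymp\varepsilon^{-2}$ and $\delta\asymp1/T$, the analysis calls for about $\varepsilon^{-6}$ sampled fibers.

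We improve both the rate and the sampling cost.

1. Theorem 1 shows that three sketches, drawn before the first iteration, stay accurate throughout the run. Boundedness and sufficient decrease become conclusions, and the failure probability does not accumulate.
2. Theorem 2, the main result, improves the rate from $T^{-1/2}$ to $\operatorname{polylog}(T)/T$, down to a floor of order $m^{-1/2}$. It also bounds the fit that the safeguard can lose. Theorem 3 gives a slower rate with no safeguard, no loss of fit, and again no assumption on the iterates.
3. Theorem 4 shows that neither exponent in Theorem 2 can be improved.

The algorithm and its guarantees are in §2, the lower bounds in §3, and earlier work in §4. We conclude in §5. All proofs are in the supplementary material after the references.

### 1.1. Notation

We normalize $\|\mathcal X\|_F=1$. The mode-$n$ unfolding is $X_{(n)}\in\mathbb R^{I_n\times N_n}$, and its columns are the mode-$n$ fibers. The Khatri–Rao products are $K_1=A_3\odot A_2$, $K_2=A_3\odot A_1$ and $K_3=A_2\odot A_1$, so

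$$F=\|X_{(n)}-A_nK_n^T\|_F^2,\qquad \nabla_nF=2(A_nK_n^T-X_{(n)})K_n .$$

We write $\sigma_{\min}(K)^2$ for the least eigenvalue of $K^TK$. For a triple of matrices, $\|\cdot\|$ is the Euclidean norm. The initial factors $A_n^0$ are nonzero and fixed before the sketches are drawn, and $\rho_0=\max\{1,\|A_1^0\|_F,\|A_2^0\|_F,\|A_3^0\|_F\}$.

## 2. Sketch-Once CPD-ALS

The update is the sketched proximal solve of Aggour et al. (2018; 2020):

$$A_n\leftarrow\operatorname*{argmin}_A\ \|(X_{(n)}-AK_n^T)S_n\|_F^2+\lambda\|A-A_n\|_F^2. \tag{2}$$

The matrices $S_n\in\mathbb R^{N_n\times m}$ are independent and are never redrawn. We treat two kinds of sketch, each with a parameter $\kappa\ge1$.

- **Uniform sampling.** The columns of $S_n$ are independent, uniformly random coordinate vectors, scaled by $\sqrt{N_n/m}$. Here $\kappa$ is a normalized fourth moment of the input:
$$\kappa=\max\Big\{I_1I_2I_3\sum_{ijk}\mathcal X_{ijk}^4,\ \ \max_n \frac{I_n\sum_i\|A_n^0(i,:)\|^4}{\|A_n^0\|_F^4}\Big\}.$$
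After one random mixing of the modes, as in Battaglino et al. (2018), every input has $\mathbb E\kappa=O(1)$; see §A.
- **CountSketch.** Each row of $S_n$ independently receives one random sign in a uniformly random position. Here $\kappa=2$ for every input.

The safeguard has a threshold $\sigma\ge0$ and acts only when a least squares problem is nearly singular.

**Algorithm 1** SKETCH-ONCE CPD-ALS

```
Inputs: X, initial factors x_0, sketch size m, parameters λ, σ ≥ 0
Draw S_1, S_2, S_3 and store X_(n) S_n for n = 1, 2, 3
for t = 0, 1, 2, ... do
    for n = 1, 2, 3 do
        if σ_min(K_n) ≥ σ then
            update A_n by (2)
        else
            J ← SELECT(K_n)
            delete the columns outside J from all three factors
            update A_n by (2) with λ replaced by 0
    x_{t+1} ← (A_1, A_2, A_3)
```

SELECT$(K)$ starts from $J=\emptyset$ and makes either of the following moves for as long as one is available:

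- Add a column whose distance from the span of $K_J$ exceeds $2\sqrt R\sigma$.
- Remove a column whose distance from the span of the other columns of $K_J$ is less than $\sqrt R\sigma$.

Each move multiplies $\det(K_J^TK_J)^{1/2}/(\sqrt{2R}\sigma)^{|J|}$ by more than $\sqrt2$. Hence there are $O(R\log(2+\|K\|_F/\sigma))$ moves, and they use only the small matrix $K^TK$. The diagonal entries of $(K_J^TK_J)^{-1}$ are the inverse squares of the distances in the second rule, so on termination its trace is at most $\sigma^{-2}$. Thus

$$\sigma_{\min}(K_J)\ge\sigma,\qquad \operatorname{dist}(K(:,j),\operatorname{span}K_J)\le2\sqrt R\sigma\quad(j\notin J). \tag{3}$$

In particular, each call deletes a component, so there are at most $R$ calls. An iteration without a call is *ordinary*.

We regard deleted columns as zero columns of $x_t$. Their partial derivatives vanish, so all results concern the original rank-$R$ objective (1). If every column is deleted, the iterate stays at zero.

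### 2.1. Convergence of Sketch-Once CPD-ALS

Standard sketching guarantees require $K_n$ to be independent of $S_n$, which fails after the first iteration. However, $A_2$ and $A_3$ always lie in the spans of their initial values and of $X_{(2)}S_2$ and $X_{(3)}S_3$. These matrices are independent of $S_1$. Only the coefficients depend on $S_1$, and we show that they stay bounded.

Fix $\sigma>0$, $\lambda\ge0$ and $\delta\in(0,1)$. With absolute constants $C_1,c_1$ specified in §A, put

$$\zeta=\max\{\rho_0,\ \sqrt2/\sigma,\ \lambda^{1/4}\},\qquad \varepsilon_0=\frac{C_1\kappa\zeta^{11}}{\sqrt{\delta m}},\qquad \alpha=c_1\zeta^{-10}.$$

**Theorem 1 (Sufficient Decrease from a Single Sketch).** *Suppose $\varepsilon_0\le1$. With probability at least $1-\delta$, the following statements hold for all $t$ simultaneously. Every factor has Frobenius norm at most $2\zeta$. The sketched gradient, whose blocks are $2(A_nK_n^T-X_{(n)})S_nS_n^TK_n$, is within $\varepsilon_0$ of $\nabla F$ at $x_t$. Every ordinary iteration satisfies*

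$$F(x_t)-F(x_{t+1})\ge\alpha\big(\|\nabla F(x_t)\|^2-\varepsilon_0^2/4\big). \tag{4}$$

Summing (4) gives the usual rate $T^{-1/2}$. To do better, we show that the values of $F$ at bounded, well-conditioned points with gradient at most $\gamma$ lie in $\operatorname{polylog}(1/\gamma)$ intervals of length $\gamma$, however large the tensor is. While its gradient is of order $\gamma$, the algorithm crosses each such interval in $O(1/\gamma)$ iterations.

**Theorem 2.** *On the event of Theorem 1, the following statements hold.*

*(a) There is a constant $C_*$, depending only on $R$ and $\zeta$, such that for all $T\ge3$,*
$$\min_{t\le T}\|\nabla F(x_t)\|\le\max\Big\{\frac{C_*(\log T)^{C_*}}{T},\ \varepsilon_0\Big\}.$$

*(b) There is an absolute constant $C$ such that for all $T\ge1$,*
$$\frac1T\sum_{t<T}\|\nabla F(x_t)\|^2\le\frac{CR\zeta^{16}}{T}+\frac{\varepsilon_0^2}{4}.$$

*(c) Let $\tau$ be the first $t$ with $\|\nabla F(x_t)\|\le\varepsilon_0$. Suppose that $q$ components have been deleted by time $t\le\tau$, and that their columns had norm at most $\rho$ when deleted. Then*
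$$\sqrt{F(x_t)}\le\sqrt{F(x_0)}+q\,(2\sqrt R\,\sigma\rho+\varepsilon_0).$$

Thus $m=O(\kappa^2\zeta^{22}\delta^{-1}\varepsilon^{-2})$ suffices to reach an $\varepsilon$-critical point in $\tilde O(1/\varepsilon)$ iterations. Under uniform sampling the entire run reads $3m$ fibers. Stopping requires no further data: the sketched gradient has norm at most $2\varepsilon_0$ by time $\tau$, and when it does, the true gradient has norm at most $3\varepsilon_0$.

Part (c) gives the price of the safeguard. If it never acts, the algorithm is the plain iteration (2), and $F$ decreases until time $\tau$. If the factors are bounded by $\rho$, as Aggour et al. assume, the residual norm exceeds its initial value by at most $2R^{3/2}\sigma\rho+R\varepsilon_0$. If components diverge, as they can on degenerate tensors (de Silva & Lim, 2008), deleting them may lose substantial fit. The next result avoids this loss at the cost of a slower rate.

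**Theorem 3 (No Safeguard).** *Fix $T\ge1$ and take $\sigma=0$, $\lambda=T^{2/3}$ and $m\ge64\kappa^2T^2/\delta$. With probability at least $1-\delta$, some $t<T$ satisfies*
$$\|\nabla F(x_t)\|\le C\rho_0^9\,T^{-1/6}\qquad\text{and}\qquad F(x_t)\le F(x_0),$$
*where $C$ is an absolute constant.*

## 3. Limits on the Sketch Size and the Rate

Zero is a critical point of (1), so a lower bound on the amount of data must also demand a nontrivial fit. Call $x$ an *$\varepsilon$-solution* if $\sqrt{F(x)}\le1/3$ and $\|\nabla F(x)\|\le\varepsilon$.

**Theorem 4.** *Let $R=1$.*

*(a) There are absolute constants $c,C>0$ with the following property. For every sufficiently small $\varepsilon$, there are random tensors of arbitrarily large dimensions and a fixed $x_0$, with $\kappa=\rho_0=1$, such that:*

- *any algorithm that adaptively reads at most $c\varepsilon^{-2}$ fibers returns an $\varepsilon$-solution with probability at most $1/10$;*
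- *Algorithm 1, with uniform sampling, $\lambda=0$, $\sigma=1/2$ and $m=\lceil C\varepsilon^{-2}\rceil$, returns one with probability at least $9/10$.*

*(b) For every $\lambda>0$, $\sigma\le1/2$ and integer $T\ge\lambda$, there is an instance with $\rho_0=1$ on which Algorithm 1 with exact solves has $\min_{t\le T}\|\nabla F(x_t)\|\ge\lambda/(200T)$.*

Exact solves are the limit $m\to\infty$. So the first term in Theorem 2(a) is sharp up to logarithmic factors, and the second has the best possible exponent.

## 4. Related Work

Most analyses of sketched CPD-ALS bound the error of one least squares solve with a fresh sketch (Cheng et al., 2016; Larsen & Kolda, 2022; Malik, 2022; Bharadwaj et al., 2023). They do not bound the gradient along the run. Wang et al. (2015) sketch the tensor once, as do Malik & Becker (2018) for the Tucker decomposition. Fakih et al. (2026) reuse one fiber sample per mode in CPD-ALS. Their guarantee concerns the residual of each subproblem and assumes an initialization leading to the global solution.

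Among stochastic methods, Cao et al. (2020) prove convergence of a damped ALS for a Tikhonov-regularized objective, using fresh samples. For general smooth nonconvex problems, variance reduction finds an $\varepsilon$-critical point with $O(\varepsilon^{-3})$ samples (Fang et al., 2018), which is optimal in that class (Arjevani et al., 2023). Theorem 2 uses the structure of (1) to read less data, although it revisits each sample many times.

With exact solves and bounded iterates, the Łojasiewicz inequality gives asymptotic rates for regularized ALS (Xu & Yin, 2013). Local rates are known under structural conditions (Uschmajew, 2012; Hu et al., 2025). These can be faster than $1/T$ on a fixed tensor, but their constants and onset depend on that tensor. Theorem 2(a) is uniform over tensors and dimensions.

Our proofs borrow several ideas. Song et al. (2019) represent factors in the spans of sketched unfoldings, in an algorithm whose running time is exponential in the rank. Lemma 1 uses the standard variance bounds for approximate matrix multiplication (Drineas et al., 2006; Woodruff, 2014). SELECT follows the volume argument behind strong rank-revealing QR (Gu & Eisenstat, 1996). Lemma 4, and its use through polynomial approximation, follow Yomdin (1983); Lerario et al. (2024) develop that method in infinite dimensions. Lemma 5 combines it with a Lyapunov–Schmidt reduction.

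## 5. Conclusions & Future Work

One sketch per mode suffices for safeguarded CPD-ALS to reach an $\varepsilon$-critical point in $\tilde O(1/\varepsilon)$ iterations from $O(\varepsilon^{-2})$ fibers.

These results identify exponents and do not give practical parameter choices. The powers of $\zeta$ are not optimized, and the proof yields a very large $C_*$, so Theorem 2(b) is the better bound at moderate accuracy. As in the earlier theorem, the point found need not be a local minimum. We leave open the best rate without the safeguard.

## References

Aggour, K. S., Gittens, A., and Yener, B. Accelerating a distributed CPD algorithm for large dense, skewed tensors. *IEEE Big Data*, 2018.

Aggour, K. S., Gittens, A., and Yener, B. Adaptive sketching for fast and convergent canonical polyadic decomposition. *ICML*, 2020.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

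Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

Battaglino, C., Ballard, G., and Kolda, T. G. A practical randomized CP tensor decomposition. *SIAM J. Matrix Anal. Appl.*, 2018.

Bharadwaj, V., Malik, O. A., Murray, R., Grigori, L., Buluç, A., and Demmel, J. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. arXiv:2301.12584, 2023.

Cao, Y., Das, S., Oeding, L., and van Wyk, H.-W. Analysis of the stochastic alternating least squares method for the decomposition of random tensors. arXiv:2004.12530, 2020.

Cheng, D., Peng, R., Liu, Y., and Perros, I. SPALS: Fast alternating least squares via implicit leverage scores sampling. *NIPS*, 2016.

de Silva, V. and Lim, L.-H. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 2008.

Drineas, P., Kannan, R., and Mahoney, M. W. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.*, 2006.

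Fakih, I., Grigori, L., and Pierce, K. Accelerating the canonical polyadic alternating least squares optimization via a randomized interpolative decomposition. arXiv:2607.22194, 2026.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Gu, M. and Eisenstat, S. C. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.

Hu, N., Iwen, M. A., Needell, D., and Wang, R. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037, 2025.

Kolda, T. G. and Bader, B. W. Tensor decompositions and applications. *SIAM Rev.*, 2009.

Larsen, B. W. and Kolda, T. G. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM J. Matrix Anal. Appl.*, 2022.

Lerario, A., Rizzi, L., and Tiberio, D. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296, 2024.

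Malik, O. A. More efficient sampling for tensor decomposition with worst-case guarantees. *ICML*, 2022.

Malik, O. A. and Becker, S. Low-rank Tucker decomposition of large tensors using TensorSketch. *NeurIPS*, 2018.

Song, Z., Woodruff, D. P., and Zhong, P. Relative error tensor low rank approximation. *SODA*, 2019.

Uschmajew, A. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM J. Matrix Anal. Appl.*, 2012.

Wang, Y., Tung, H.-Y., Smola, A., and Anandkumar, A. Fast and guaranteed tensor decomposition via sketching. *NIPS*, 2015.

Woodruff, D. P. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.*, 2014.

Xu, Y. and Yin, W. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.*, 2013.

Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.

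# Supplementary Material

We use the inequalities $\|B\odot C\|_F\le\|B\|_F\|C\|_F$ and $\|B\odot C\|_2\le\|B\|_2\|C\|_2$. On the convex set where every factor has Frobenius norm at most $r$, with $r\ge1$,

$$F\le(1+r^3)^2,\qquad\|\nabla^2F\|_2\le14r^4,\qquad\|\nabla F\|\le14\sqrt3\,r^5. \tag{5}$$

Indeed, $\varphi(x)=[\![x]\!]$ satisfies $\|\varphi\|_F\le r^3$, $\|D\varphi[h]\|_F\le\sqrt3r^2\|h\|$ and $\|D^2\varphi[h,h]\|_F\le2r\|h\|^2$. Moreover $D^2F[h,h]=2\|D\varphi[h]\|_F^2+2\langle\varphi-\mathcal X,D^2\varphi[h,h]\rangle$ and $\nabla F(0)=0$.

## A. Proof of Theorem 1

Define

$$M_n=\big[\,A_n^0/\|A_n^0\|_F,\ \ X_{(n)}S_n\,\big],\qquad D_n=S_nS_n^T-I,\qquad\beta=\frac{8\kappa}{\sqrt{\delta m}},$$

and let $W_1=M_3\otimes M_2$, $W_2=M_3\otimes M_1$, $W_3=M_2\otimes M_1$. Then $W_n$ is independent of $S_n$.

**Lemma 1.** *With probability at least $1-\delta$, for $n=1,2,3$,*

$$\|W_n^TD_nW_n\|_F\le\beta,\qquad\|X_{(n)}D_nW_n\|_F\le\beta,\qquad\big|\|X_{(n)}S_n\|_F^2-1\big|\le\beta. \tag{6}$$

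*Proof.* By Markov's inequality, it suffices to show that the nine second moments sum to at most $64\kappa^2/m$.

*Uniform sampling.* For fixed matrices $U,V$ with $N_n$ rows, independence of the samples gives

$$\mathbb E\|U^TD_nV\|_F^2\le\frac{N_n}{m}\sum_l\|U(l,:)\|^2\|V(l,:)\|^2. \tag{7}$$

Put $h_n=I_n\sum_i\|M_n(i,:)\|^4$. The quantity $\|(X_{(n)}S_n)(i,:)\|^2$ is an average of $m$ copies of $N_nX_{(n)}(i,l)^2$, with $l$ uniform. By Jensen's inequality, its second moment is at most $N_n\sum_lX_{(n)}(i,l)^4$. Hence $\mathbb Eh_n\le2\kappa+2\kappa=4\kappa$.

Take $n=1$; the other modes are identical. We have

$$N_1\sum_l\|W_1(l,:)\|^4=h_2h_3,\qquad N_1\sum_l\|X_{(1)}(:,l)\|^4\le\kappa,$$

the latter by Cauchy–Schwarz. Apply (7) conditionally on $S_2,S_3$, and use the independence of $h_2$ and $h_3$:

$$\mathbb E\|W_1^TD_1W_1\|_F^2\le\frac{16\kappa^2}{m},\qquad\mathbb E\|X_{(1)}D_1W_1\|_F^2\le\frac{\mathbb E\sqrt{\kappa h_2h_3}}{m}\le\frac{4\kappa^{3/2}}{m}.$$

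Also, $\|X_{(1)}S_1\|_F^2$ has mean $1$ and variance at most $\kappa/m$. The total over the three modes is at most $63\kappa^2/m$.

*CountSketch.* The standard bound is $\mathbb E\|U^TD_nV\|_F^2\le2\|U\|_F^2\|V\|_F^2/m$ (Woodruff, 2014). Apply it to each row of $X_{(n)}$ and use Minkowski's inequality. This shows that $\|X_{(n)}S_n\|_F^2$, whose mean is $1$, has variance at most $2/m$. So $\mathbb E\|M_n\|_F^2=2$ and $\mathbb E\|M_n\|_F^4\le6$. The total is at most $3(72+8+2)/m<64\cdot2^2/m$. ∎

The rest of the proof is deterministic. Call $A_n$ *$\zeta$-representable* if $A_n=M_nZ_n$ for some $Z_n$ with $\|Z_n\|_2\le\zeta$. The initial factors are $\rho_0$-representable, and deleting columns preserves representability.

Write $G_n=K_n^TK_n$ and $\hat G_n=K_n^TS_nS_n^TK_n$. Suppose (6) holds with $\beta\le1$, and all three factors are $\zeta$-representable. Then $\|M_n\|_F\le2$ and $K_1=W_1(Z_3\odot Z_2)$, and similarly in the other modes. Therefore

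$$\|A_n\|_F\le2\zeta,\qquad\|X_{(n)}D_nK_n\|_F\le\beta\zeta^2,\qquad\|\hat G_n-G_n\|_F\le\beta\zeta^4. \tag{8}$$

**Lemma 2.** *Let $A_n^+$ result from applying (2) to a $z$-representable factor.*

*(i) If $\lambda\ge0$ and $\hat G_n\succeq z^{-2}I$, then $A_n^+$ is $z$-representable.*

*(ii) If $\lambda>0$, then $A_n^+$ is $\sqrt{z^2+1/(2\lambda)}$-representable.*

*Proof.* Drop the index $n$. The normal equations are

$$A^+(\hat G+\lambda I)=XSS^TK+\lambda A. \tag{9}$$

Thus $A^+=MZ^+$, where

$$Z^+=\left(\begin{bmatrix}0\\S^TK\end{bmatrix}+\lambda Z\right)(\hat G+\lambda I)^{-1}.$$

For a unit vector $v$, put $u=(\hat G+\lambda I)^{-1}v$, $a=\|S^TKu\|$ and $b=\|u\|$. Then $\|Z^+v\|\le a+\lambda zb$.

In case (i), $a\ge b/z$, so
$$a+\lambda zb\le z(a^2+\lambda b^2)/b=z\,u^Tv/b\le z.$$
In case (ii), $1=\|(\hat G+\lambda I)u\|^2\ge2\lambda a^2+\lambda^2b^2$, and Cauchy–Schwarz gives the claim. ∎

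**Lemma 3.** *Suppose (6) holds with $\beta\le1$, and all factors occurring in an ordinary iteration $t$ are $\zeta$-representable, where $\zeta\ge1$. Let $0<\nu\le\lambda+\sigma^2$ and $\Lambda\ge\max\{\nu,\,2\lambda+224\zeta^4\}$. Put*

$$\eta=3\beta\zeta^5,\qquad\omega=10\Lambda\eta/\nu,\qquad s_t=\|x_{t+1}-x_t\|.$$

*Then*

$$F(x_t)-F(x_{t+1})\ \ge\ \frac\nu2s_t^2-\frac{6\eta^2}{\nu}\ \ge\ \frac{\nu}{12\Lambda^2}\big(\|\nabla F(x_t)\|^2-\omega^2\big). \tag{10}$$

*Proof.* Consider one update, and let $\Delta=A^+-A$. By (8) and (9),

$$(A^+K^T-X)K+\lambda\Delta=E,\qquad E:=XDK-A^+(\hat G-G),\qquad\|E\|_F\le\eta. \tag{11}$$

Expanding the quadratic about $A^+$ shows that this update decreases $F$ by

$$\|\Delta K^T\|_F^2+2\lambda\|\Delta\|_F^2-2\langle E,\Delta\rangle\ \ge\ \frac\nu2\|\Delta\|_F^2-\frac{2\eta^2}{\nu}. \tag{12}$$

Summing over the modes gives the first inequality in (10).

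Immediately after mode $n$ is updated, (11) gives $\nabla_nF=2(E-\lambda\Delta)$. That point is within $s_t$ of $x_t$. Hence (5), with $r=2\zeta$, gives $\|\nabla_nF(x_t)\|_F\le2\eta+\Lambda s_t$. Consequently
$$\|\nabla F(x_t)\|^2\le24\eta^2+6\Lambda^2s_t^2.$$
The second inequality follows because $24\eta^2+72\Lambda^2\eta^2/\nu^2\le\omega^2$. ∎

**Proof of Theorem 1.** Take $\nu=\zeta^{-2}$ and $\Lambda=250\zeta^4$. Fix $C_1$ and $c_1$ by

$$\varepsilon_0=2\omega=15000\,\beta\zeta^{11},\qquad\alpha=\nu/(12\Lambda^2).$$

Assume (6). Since $\varepsilon_0\le1$, we have $\beta\zeta^6\le1$.

We show by induction that all factors are $\zeta$-representable. Before any solve, $G_n\succeq\sigma^2I\succeq2\zeta^{-2}I$, by the test in Algorithm 1 or by (3). Then (8) gives $\hat G_n\succeq\zeta^{-2}I$, and Lemma 2(i) completes the induction.

The norm bound now follows from (8), and (4) follows from Lemma 3. Each block of the sketched gradient has error $2\big(A_n(\hat G_n-G_n)-X_{(n)}D_nK_n\big)$. The total error is at most $2\sqrt3\eta\le\varepsilon_0$. ∎

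## B. Near-Critical Values of the CPD Objective

We use two standard facts of real algebraic geometry (Basu et al., 2006).

- A semialgebraic function of one variable is differentiable, with derivative of locally constant sign, outside a finite set.
- Consider first-order formulas over $\mathbb R$ with a fixed number of variables and atoms, whose polynomials have degree $O(D)$, where $D\ge2$. Quantifier elimination gives an equivalent formula with $D^{O(1)}$ polynomials of degree $D^{O(1)}$. These bounds do not depend on the coefficients.

The first lemma is a form of Yomdin's quantitative Sard theorem. We include a proof to record its dependence on the degree.

**Lemma 4.** *Let $f$ be a real polynomial of degree at most $D$ on $\mathbb R^d$, where $D\ge2$, and let $\Sigma=\{p:\|p\|\le b,\ \|\nabla f(p)\|\le\gamma\}$. Then $f(\Sigma)$ is covered by $D^{O_d(1)}$ intervals of length $2db\gamma$.*

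*Proof.* For $y$ in the compact set $f(\Sigma)$, let $p(y)$ be the lexicographically least point of $\Sigma\cap f^{-1}(y)$. Call $y$ *regular* if it has an open neighborhood contained in $f(\Sigma)$ on which each coordinate $p_i$ is differentiable, with derivative of constant sign (possibly zero).

By the first fact, only finitely many points of $f(\Sigma)$ are not regular. They are defined by a formula whose numbers of variables and atoms depend only on $d$, and whose polynomials have degree $O(D)$. A finite set described by univariate sign conditions consists of roots of the nonzero polynomials involved. So the second fact bounds the number of these points by $D^{O_d(1)}$.

The regular set is a union of open intervals whose endpoints are among these points. On each interval, differentiating $f(p(y))=y$ gives $1\le\gamma\sum_i|p_i'(y)|$. Each $p_i$ is monotone there and takes values in $[-b,b]$. The interval therefore has length at most $2db\gamma$. ∎

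**Lemma 5.** *Let $r\ge1$. Let $\Omega$ be the set of $x$ with $R$ components such that $\|A_n\|_F\le r$ and $\sigma_{\min}(K_n)\ge1/r$ for all $n$. There is a constant $C=C(R,r)$ such that, for every unit-norm tensor of any dimensions and every $\gamma\in(0,1]$, the set*
$$\{F(x):x\in\Omega,\ \|\nabla F(x)\|\le\gamma\}$$
*is covered by $C\log^C(3/\gamma)$ intervals of length $\gamma$.*

*Proof.* We approximate all these points by the image of one polynomial map, in boundedly many variables and of logarithmic degree. For a triple $V$, write $\|V\|_{\max}=\max_n\|V_n\|_F$.

*Step 1: parameters.* Put $\theta=1/(48r^3)$. Let $P_n$ project onto the left singular vectors of $X_{(n)}$ with singular value greater than $\theta$, and let $Y_n=(I-P_n)X_{(n)}$. Then $\operatorname{rank}P_n\le\theta^{-2}$ and $\|Y_n\|_2\le\theta$.

A parameter is a tuple $p=(U_n,H_n)_{n\le3}$, where $U_n$ has $R$ columns in the range of $P_n$, and $H_n$ is any $R\times R$ matrix. The parameters form a space of dimension $d\le3R\theta^{-2}+3R^2$. On this space and its complexification, use the norm

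$$|p|=\max_n\max\{\|U_n\|_F/r,\ \|H_n\|_2/r^2\}.$$

*Step 2: solving for the remaining coordinates.* For complex $p$ with $|p|<3$, define

$$\Phi_p(V)_n=Y_n\,K_n(U+V)\,H_n$$

on the complex ball $\|V\|_{\max}\le r$. Here $K_n(U+V)$ is the Khatri–Rao product formed from the triple $U+V$.

Since $\|U+V\|_{\max}\le4r$, we have $\|\Phi_p(V)\|_{\max}\le\theta\cdot16r^2\cdot3r^2=r$. The Lipschitz constant of $\Phi_p$ is at most $\theta\cdot8r\cdot3r^2=1/2$. So $\Phi_p$ has a unique fixed point $V(p)$ in the ball.

The iterates of $\Phi_p$ starting from zero are polynomials in $p$, and they converge uniformly. Hence $\psi(p)=U+V(p)$ is holomorphic on $|p|<3$. It is real for real $p$ and satisfies $\|\psi(p)\|_{\max}\le4r$.

*Step 3: truncation.* By Cauchy's estimate on complex lines through zero, the homogeneous part of $\psi$ of degree $j$ has norm at most $4r(|p|/3)^j$. Let $\Psi$ be the Taylor polynomial of degree $k=\lceil\log_3(2/\gamma)\rceil$. Then

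$$\|\psi(p)-\Psi(p)\|_{\max}\le r\gamma\quad(|p|\le1),\qquad\|\Psi(p)\|_{\max}\le12r\quad(|p|\le2).$$

A second application of Cauchy's estimate gives $\|D\Psi(p)[p']\|_{\max}\le12r|p'|$ for $|p|\le1$.

*Step 4: capturing near-critical points.* Let $x\in\Omega$ satisfy $\|\nabla F(x)\|\le\gamma$. Choose $U_n=P_nA_n$ and $H_n=(K_n^TK_n)^{-1}$, and put $V_n=A_n-U_n$. Then $|p|\le1$, $\|V\|_{\max}\le r$, and

$$V_n-\Phi_p(V)_n=\tfrac12(I-P_n)\,\nabla_nF(x)\,H_n.$$

The right side has norm at most $r^2\gamma/2$. The contraction property gives $\|V-V(p)\|_{\max}\le r^2\gamma$. Hence $\|x-\Psi(p)\|_{\max}\le2r^2\gamma$.

Let $f=F\circ\Psi$, a real polynomial of degree at most $6k$. By (5) with radius $12r$, and the bound on $D\Psi$,

$$|f(p)-F(x)|\le C'\gamma,\qquad\|\nabla f(p)\|\le C'\gamma,\qquad\|p\|\le C'.$$

These norms are Euclidean, and $C'$ depends only on $R$ and $r$. Apply Lemma 4 to $f$. Enlarge each interval by $C'\gamma$ on both sides, and subdivide it into intervals of length $\gamma$. Since $d$ is bounded in terms of $R$ and $r$, the result follows. ∎

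## C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We keep the constants from the proof of Theorem 1. By (5), all iterates satisfy $F\le81\zeta^6$ and $\|\nabla F\|=O(\zeta^5)$. At most $R$ iterations are not ordinary. The others form at most $R+1$ runs of consecutive iterations, and the number of components is constant on each run.

*(a)* Fix $\varepsilon\in[\varepsilon_0,1]$, and let $\tau_\varepsilon$ be the first time that the gradient has norm at most $\varepsilon$. We count the iterations $t<\tau_\varepsilon$ in one run. By (4), each of them satisfies

$$F(x_t)-F(x_{t+1})\ge\tfrac\alpha2\|\nabla F(x_t)\|^2. \tag{13}$$

First suppose $s_t>1/(8\zeta^2)$. Since $5\eta/\nu=15\beta\zeta^7\le10^{-3}\zeta^{-4}<s_t$, inequality (10) gives a decrease of at least $\nu s_t^2/4$. So there are $O_\zeta(1)$ such iterations. By (13), there are also $O_\zeta(1)$ iterations with gradient norm greater than $1$.

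In each remaining iteration, the Khatri–Rao product used for mode $n$ differs from $K_n(x_t)$ by at most $4\zeta s_t\le1/(2\zeta)$. Therefore
$$\sigma_{\min}(K_n(x_t))\ge\sigma-\frac1{2\zeta}\ge\frac1{2\zeta}.$$
Thus $x_t$, restricted to its undeleted components, belongs to the set $\Omega$ of Lemma 5 with $r=2\zeta$.

Group these iterations by the dyadic number $\gamma\in(\varepsilon,1]$ for which $\gamma/2<\|\nabla F(x_t)\|\le\gamma$. By (13), the values $F(x_t)$ within a group are at least $\alpha\gamma^2/8$ apart. An interval of length $\gamma$ contains at most $1+8/(\alpha\gamma)$ of them. Applying Lemma 5 and summing over the groups and runs gives

$$\tau_\varepsilon\le C'\varepsilon^{-1}\log^{C'}(3/\varepsilon),\qquad C'=C'(R,\zeta)\ge1.$$

Given $T$, set $\varepsilon=\max\{\varepsilon_0,\ C'\log^{C'}(3T)/T\}$. If $\varepsilon\le1$, then $\tau_\varepsilon\le T$, because $\varepsilon\ge1/T$. Otherwise use the bound $\|\nabla F\|=O(\zeta^5)$. Enlarging the constant proves (a).

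*(b)* Sum (4) over each run, and use the uniform gradient bound for the other iterations:

$$\sum_{t<T}\|\nabla F(x_t)\|^2\le\frac{T\varepsilon_0^2}{4}+\frac{81(R+1)\zeta^6}{\alpha}+O(R\zeta^{10}).$$

*(c)* Ordinary iterations before $\tau$ decrease $F$. Consider an update that calls SELECT, and let $\Pi$ project onto the span of $K_J$. The matrix $AK^T\Pi$ has the form $A'K_J^T$. By (3),

$$\|AK^T(I-\Pi)\|_F\le2\sqrt R\,\sigma\sum_{j\notin J}\|A(:,j)\|.$$

So the exact least squares solution $A^\star$ for $K_J$ raises the residual norm by at most $2\sqrt R\sigma\rho$ per deleted component.

Identity (11) also holds for this solve, with $\lambda=0$. It reads $(A^+-A^\star)K_J^TK_J=E$. Hence $\|(A^+-A^\star)K_J^T\|_F\le\eta/\sigma\le\zeta\eta$. By (12), an update that does not call SELECT raises $\sqrt F$ by at most $\sqrt2\zeta\eta$.

Apart from the cost of deletion, an iteration that is not ordinary therefore raises $\sqrt F$ by at most $3\sqrt2\zeta\eta\le\varepsilon_0$. There are at most $q$ such iterations. ∎

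**Proof of Theorem 3.** Assume (6), where now $\beta\le1/T$. By Lemma 2(ii), all factors in the first $T$ iterations are $\zeta$-representable for
$$\zeta^2:=2\rho_0^2T^{1/3}\ge\rho_0^2+T/(2\lambda).$$
Apply Lemma 3 with $\nu=\lambda$ and $\Lambda=898\rho_0^4\lambda$, and put $\alpha'=\nu/(12\Lambda^2)$. Then

$$\omega=O(\rho_0^9T^{-1/6}),\qquad\frac{F(x_0)}{\alpha'T}=O(\rho_0^{14}T^{-1/3}).$$

Summing (10) shows that some $t<T$ satisfies $\|\nabla F(x_t)\|^2\le\omega^2+F(x_0)/(\alpha'T)$. Take the first such $t$. By (10), every earlier iteration decreases $F$. ∎

## D. Proof of Theorem 4

*(a) The instance.* Let $\mathcal Y\in\mathbb R^{n\times n\times n}$ have independent entries $\pm n^{-3/2}$ with mean $\mu n^{-3/2}$, where $\mu=0.98$. For any $\ell\ge1$, obtain $\mathcal X$ by applying the isometry $Q=I_n\otimes\mathbf 1_\ell/\sqrt\ell$ in each mode. Each fiber of $\mathcal X$ is determined by one fiber of $\mathcal Y$.

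Let $e$ be the positive constant unit vector in $\mathbb R^{n\ell}$. Put $x_0=(\mu e,e,e)$ and $\mathcal N=\mathcal X-[\![x_0]\!]$. Then $\|\mathcal X\|_F=\kappa=\rho_0=1$. With probability tending to one as $n\to\infty$,

$$\|\mathcal N\|_F\le\tfrac14,\qquad\|\mathcal N\|_{\rm op}:=\max_{\|u\|=\|v\|=\|w\|=1}\mathcal N(u,v,w)=O(1/n). \tag{14}$$

The first bound is the law of large numbers, since $1-\mu^2<1/16$. The second follows from Hoeffding's inequality and a union bound over nets of the three unit spheres in $\mathbb R^n$.

*The lower bound.* Suppose an algorithm reads at most $n^2/100$ fibers and returns vectors $(a,b,c)$. Condition on its internal randomness and on everything it has read. The unread entries of $\mathcal Y$ remain independent with their original law.

Under (14), an $\varepsilon$-solution must satisfy $\|a\circ b\circ c-[\![x_0]\!]\|_F\le7/12$. This condition depends only on the output, so we may assume it holds. It implies that $\|a\|\|b\|\|c\|\ge0.39$, and that the cosine between $a\circ b\circ c$ and $e\circ e\circ e$ is at least $0.8$. By symmetry, assume that $c$ has the smallest norm. Then $\|a\|\|b\|\ge0.39^{2/3}\ge1/2$.

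Put $u=Q^Ta/\|a\|$, $v=Q^Tb/\|b\|$ and $y=\|a\|\|b\|Q^Tc$. We have

$$\|\nabla F\|\ge\|Q^T\nabla_3F\|=2\|a\|\|b\|\,\|\mathcal Y(u,v,\cdot)-y\|\ge\|\mathcal Y(u,v,\cdot)-y\|.$$

Also $\|u\|,\|v\|\le1$ and $|\sum_{ij}u_iv_j|/n\ge0.8$.

At least half of the slices $\mathcal Y_{::k}$ contain at most $n^2/50$ entries that have been read. In each such slice, Cauchy–Schwarz gives

$$\sum_{(i,j)\text{ unread}}u_i^2v_j^2\ge(0.8-50^{-1/2})^2\ge\tfrac14.$$

The corresponding coordinates of $\mathcal Y(u,v,\cdot)-y$ are independent and have variance $\Omega(n^{-3})$. Each is a constant plus a weighted sum of independent copies of one bounded, centered variable. Its fourth moment is therefore at most a constant times the square of its second moment. By the Paley–Zygmund inequality, its square is $\Omega(n^{-3})$ with probability bounded below by a positive absolute constant.

A Chernoff bound now gives $\|\nabla F\|\ge c_2/n$ with conditional probability $1-\exp(-\Omega(n))$, where $c_2>0$ is absolute. Choosing $n=\lfloor c_2/(2\varepsilon)\rfloor$ proves the lower bound.

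*The matching upper bound.* Take $\delta=1/20$, and choose $C$ so that $\varepsilon_0\le\varepsilon/3$. Then $\varepsilon_0=\Theta(\varepsilon)$. Assume (6) and (14).

For any rank-one $x$, the tensor $\mathcal D=[\![x]\!]-[\![x_0]\!]$ has multilinear rank at most $(2,2,2)$. So $\langle\mathcal N,\mathcal D\rangle\le\sqrt8\|\mathcal N\|_{\rm op}\|\mathcal D\|_F$, and

$$F(x_0)-F(x)=2\langle\mathcal N,\mathcal D\rangle-\|\mathcal D\|_F^2\le8\|\mathcal N\|_{\rm op}^2=O(\varepsilon^2).$$

By (4), only $O(1)$ iterations occur before the earlier of $\tau$ and the first call to SELECT. By (12), the updates up to that moment move the factors by $O(\varepsilon)$ in total. For small $\varepsilon$, every $K_n$ therefore keeps norm greater than $1/2$, and SELECT is not called before $\tau$. The stopping rule of §2.1 returns a point with $\|\nabla F\|\le3\varepsilon_0\le\varepsilon$ and $F\le F(x_0)\le1/16$.

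*(b)* Put $s=\lambda/(100T)\le1/100$. Let $\mathcal X$ be the $2\times2\times1$ tensor with slice $\operatorname{diag}(p,q)$, where $p,q>0$, $p^2+q^2=1$ and $p-q=s$. Start from $a=b=(1,1)/\sqrt2$ and $c=(p+q)/2$. Then $F(x_0)-\inf F=p^2-c^2\le s$.

Exact proximal updates satisfy $\sum_t\|x_{t+1}-x_t\|^2\le s/\lambda$. Hence $\|x_t-x_0\|\le\sqrt{Ts/\lambda}=0.1$ for $t\le T$. All five coordinates stay in $[0.6,0.81]$. In particular, every $K_n$ has norm greater than $1/2$, so the safeguard does not act.

Rotate $a$ and $b$ through a common angle. The derivative of $F$ along this rotation is
$$2cs(a_1b_2+a_2b_1)\ge0.86\,s,$$
and the velocity has norm at most $1.62$. Thus $\|\nabla F(x_t)\|\ge s/2=\lambda/(200T)$ for every $t\le T$. ∎
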